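# Singularities of the conductance distribution and range of the thick-wire limit for disordered wires in the unitary symmetry class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conductance distribution given by the Dorokhov-Mello-Pereyra-Kumar equation in the unitary class, at an arbitrary fixed ratio of the length $L$ to the localization length $\xi$. The channel number $N$ is arbitrary and includes the limit $N\to\infty$ that corresponds to the non-linear $\sigma$-model. We prove that the density is infinitely differentiable for $g<N$ and analytic between the integers, but non-analytic at every integer $0\le n<N$, however metallic the wire is. For $N=\infty$ its singular part at $g=n+z$ is $(-1)^n\exp[-(1+o(1))(\xi/L)^2\ln^3(1/z)/96]$ as $z\downarrow0$. Matching upper and lower bounds, uniform in $N$, show that a wire with many channels and mean free path $l$ reproduces this exponent down to $z=e^{-2L/l}$ and no further. We also determine the exponent of the small-conductance tail for every symmetry index $\beta\ge1$.

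---

The conductance of a quasi one-dimensional disordered wire can be calculated from a diffusion of its transfer matrix [1] or from a supersymmetric non-linear $\sigma$-model [2]. In the first description, the inverse transmission eigenvalues $u_j=1/T_j\ge1$ $(j=0,\dots,N-1)$ have a symmetric probability density $p$ that obeys the Dorokhov-Mello-Pereyra-Kumar (DMPK) equation

$$
\frac{\partial p}{\partial t}=4\sum_j\frac{\partial}{\partial u_j}\,u_j(u_j-1)\,|\Delta|^\beta\frac{\partial}{\partial u_j}\frac{p}{|\Delta|^\beta},\qquad \Delta(u)=\prod_{m<j}(u_j-u_m). \tag{1}
$$

Here $t=L/2\xi$ and $\xi=(\beta N+2-\beta)l$. The unitary class has $\beta=2$. We always impose the ballistic initial condition $u_j=1$, and we denote the density of the conductance $g=\sum_jT_j$ by $\mathcal P_N(g)$.

Beenakker and Rejaei [3] solved (1) for $\beta=2$. Frahm [4] brought the solution into biorthogonal form and derived closed formulas for $\langle g\rangle$ and $\langle g^2\rangle$. They tend to the $\sigma$-model formulas in the thick-wire limit, $N\to\infty$ at fixed $t$. Brouwer and Frahm [5] extended the equivalence to all correlation functions of the $T_j$ and to $\beta=1,4$. We therefore call the limit of $\mathcal P_N$ the $\sigma$-model distribution, although no supersymmetry enters our proofs. Recently Wang and Wolfs [6] obtained the limiting correlation kernels rigorously and proved the universality of the conductance variance for $\beta=2$.

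One may ask whether the closed formulas for the moments can be improved to an analytic formula for the density, and how finely the equivalence resolves this density. The moments do not reveal the sharp feature near $g=1$ that was found in Refs. [7,8]. Muttalib, Wölfle, García-Martín and Gopar [9] concluded from a saddle-point approximation that $d\mathcal P/dg$ jumps slightly above $g=1$ in the insulating regime. They found no singularity in the metallic limit and asked whether it disappears abruptly or gradually. They also observed that a truncation to two eigenvalues has an essential singularity exactly at $g=1$, but argued that the full problem behaves differently. The same method gives a log-normal tail for $g\ll1$, even on the metallic side [10]. For chaotic cavities, where the joint density is elementary, singularities of finite order at integer $g$ are well known [11].

This letter settles these questions for the unitary class. With $x_+=\max(x,0)$, we define

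$$
\Phi_{n,N}(Y)=t\sum_{j=n}^{N-1}(Y-1-\beta j)_+^2,\qquad Y=\frac{\ln(1/|z|)}{4t}. \tag{2}
$$

Let $\beta=2$ and fix any $t>0$. We prove that $\mathcal P_N$ converges, locally uniformly with all derivatives, to a probability density $\mathcal P_\infty$. For $1\le N\le\infty$ and $g<N$ we obtain

$$
\mathcal P_N(g)=\sum_{0\le n<g}(-1)^n\,J_{n,N}(g-n), \tag{3}
$$

where each $J_{n,N}(z)$ is holomorphic in the sector $|\arg z|<\pi/4$. For every fixed $n$ and $z\downarrow0$, it is positive and satisfies

$$
\ln J_{n,N}(z)=-\bigl[1+O(Y^{-1/2}\ln Y)\bigr]\,\Phi_{n,N}(Y), \tag{4}
$$

uniformly in $n<N\le\infty$. The upper bound in (4), which extends to complex $z$, excludes a kink. The lower bound shows that no singularity disappears, either in the metallic regime or in the thick-wire limit.

In the following, $c$ and $C$ are positive constants that depend at most on $t$, $n$ and $\beta$. "Large $Y$" means $Y\ge C$. We keep $N$ finite until the limit is taken explicitly, and often drop the index $N$. Counting the terms in (2) gives, for large $Y$,

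$$
cMY^2\le\Phi_n(Y)\le CMY^2,\qquad M=\min(N,Y). \tag{5}
$$

We start from the exact solution for $\beta=2$ in the form given in Ref. [4]. With $\varepsilon_j=(2j+1)^2$ and $\nu=(ik-1)/2$, it reads

$$
p(u)=\frac1{N!}\det\bigl(Q_m(u_j)\bigr)\det\bigl(h_m(u_j)\bigr),\qquad \int_1^\infty du\,Q_j(u)h_m(u)=\delta_{jm}, \tag{6}
$$

$$
Q_j(u)=P_j(2u-1)\,e^{-\varepsilon_jt},\qquad h_m(u)=\int_0^\infty dk\,\frac k2\tanh\frac{\pi k}2\,L_m(k^2)\,P_\nu(2u-1)\,e^{-k^2t}. \tag{7}
$$

Here $P_j$ and $P_\nu$ are Legendre functions. The $L_m$ are the interpolation polynomials

$$
L_m(k^2)=\frac1{D_m}\prod_{b\ne m}(k^2+\varepsilon_b),\qquad D_m=\prod_{b\ne m}(\varepsilon_b-\varepsilon_m),
$$

with $0\le b<N$. The functions (7) are holomorphic for $\operatorname{Re}u>0$, so that (6) defines $p$ also for unphysical transmission eigenvalues $T_j>1$. The integral representations of special functions used below are standard [12].

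The first step is to show that this continuation remains positive. More precisely, on all of $(0,\infty)^N$,

$$
p(u)=\Delta(u)^2H(u),\qquad H>0,\qquad \frac{\partial H}{\partial u_j}\le0 . \tag{8}
$$

We insert into (7) the representation

$$
P_\nu(2u-1)=\frac{\sqrt2}{\pi^{3/2}}\cosh\frac{\pi k}2\int_0^\infty\frac{d\mu}{\sqrt\mu}\,e^{-(2u-1)\mu}K_{ik/2}(\mu),
$$

and replace the $L_m(k^2)$ by the powers $k^{2m}$, which changes the determinant by a constant factor. Andréief's identity then gives

$$
\det\bigl(h_m(u_j)\bigr)\propto\int_{0<\mu_0<\dots<\mu_{N-1}}\det\bigl(e^{-2u_j\mu_m}\bigr)\det\bigl(\vartheta_m(\mu_j)\bigr)\prod_j\frac{e^{\mu_j}d\mu_j}{\sqrt{\mu_j}}, \tag{9}
$$

$$
\vartheta_m(\mu)=\int_0^\infty dk\,k^{2m+1}\sinh\frac{\pi k}2\,K_{ik/2}(\mu)\,e^{-k^2t}.
$$

All integrals converge absolutely because $|K_{ik/2}|\le K_0$.

To control the sign of $\det(\vartheta_m(\mu_j))$, we consider

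$$
\mathcal K(\mu',\mu)=\int_0^\infty dk\,k\sinh\frac{\pi k}2\,K_{ik/2}(\mu')K_{ik/2}(\mu)\,e^{-k^2t}.
$$

Up to a positive factor, this is the transition density of a Brownian motion in $\ln\mu$ with killing, generated by $4(\mu\partial_\mu)^2-4\mu^2$ [13]. By the Karlin-McGregor theorem [14], $\det(\mathcal K(\mu'_m,\mu_j))\ge0$ when both sets of arguments are increasing. We put $\mu'=1/\eta$ and multiply each row by $(2\mu'/\pi)^{1/2}e^{\mu'}$. This replaces $K_{ik/2}(\mu')$ by

$$
\chi(\eta,k)=\frac1{\Gamma(\nu+1)}\int_0^\infty d\tau\,e^{-\tau}\bigl[\tau(1+\eta\tau/2)\bigr]^\nu .
$$

Every $\eta$-derivative of $\chi$ grows at most exponentially in $k$, uniformly in $\eta\ge0$. Moreover,

$$
\partial_\eta^m\chi(0,k)=(-1/8)^m\prod_{b<m}(k^2+\varepsilon_b)
$$

has exact degree $m$ in $k^2$. Dividing the determinant by $\Delta(\eta)$ and letting all $\eta_m\to0$, we therefore obtain a fixed non-zero multiple of $\det(\vartheta_m(\mu_j))$. Hence this determinant does not change sign in (9).

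By the Harish-Chandra-Itzykson-Zuber formula [15],

$$
\det\bigl(e^{-2u_j\mu_m}\bigr)\propto\Delta(u)\Delta(\mu)\int_{U(N)}dU\,\exp\Bigl(-2\sum_{j,m}u_j\mu_m|U_{jm}|^2\Bigr).
$$

Since $\det(Q_m(u_j))\propto\Delta(u)$, the function $H$ is a superposition of decreasing exponentials with a weight of one sign. This sign is positive because $p$ is a probability density on $[1,\infty)^N$. This proves (8).

We can now define the functions in (3). Let $\tilde p(T)=p(u)\prod_ju_j^2$ be the density in the variables $T_j$. For $z>0$ we put

$$
J_n(z)=\binom Nn\int_{(1,\infty)^n\times(0,\infty)^{N-n}}d^NT\;\tilde p(T)\,\delta\Bigl(n+z-\sum_jT_j\Bigr). \tag{10}
$$

This is an integral over a simplex, and it is positive by (8). It is continuous in $z$, since the estimate (13) below shows that $\tilde p$ vanishes continuously as any $T_j\to0$. Eq. (3) follows by writing the indicator of $0<T_j\le1$ as the difference of the indicators of $T_j>0$ and $T_j>1$, and expanding the product over $j$. As for a cavity [11], a new term appears whenever the plane $\sum_jT_j=g$ crosses corners of the unit cube. The main task is to control these terms uniformly in the dimension $N$.

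For the upper bound we use the products $f_{jm}=(D_m/D_j)\,Q_jh_m$. The factor $D_m/D_j$ cancels in all determinants. It replaces $L_m$ in (7) by the polynomial

$$
L_{jm}(k^2)=L_j(k^2)\,\frac{k^2+\varepsilon_j}{k^2+\varepsilon_m}.
$$

Writing $k=i(2j+1+\omega)$ with complex $\omega$, and $\Lambda_j=\ln(j+2)$, we claim that

$$
|L_{jm}(k^2)|\le(m+1)^{-2}\,e^{C\Lambda_j(1+|\omega|)}. \tag{11}
$$

Indeed, the factor of $L_j$ with index $b$ equals

$$
\Bigl(1-\frac{\omega}{2(b-j)}\Bigr)\Bigl(1+\frac{\omega}{2(b+j+1)}\Bigr)=1-\frac{\omega(\omega+4j+2)}{\varepsilon_b-\varepsilon_j}.
$$

The first form bounds the product over $b\le2j$ by $e^{C\Lambda_j|\omega|}$. For $b>2j$ we have $\varepsilon_b-\varepsilon_j\ge2b^2$. The second form then has modulus at most $(1+|\omega|^2/b^2)\exp[(2j+1)|\omega|/b^2]$, and the product of these bounds is at most $e^{(\pi+2)|\omega|}$. Thus $|L_j|\le e^{C\Lambda_j|\omega|}$.

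Next we choose a circle around $k$, of radius at most 5, that keeps a distance at least 1 from both points $\pm i(2m+1)$. For $k'$ on this circle, $|k'^2+\varepsilon_m|\ge(2m+1)^2/(1+|k'|)^2$. The maximum principle gives (11), because powers of $1+|k'|\le2j+7+|\omega|$ can be absorbed in the exponential.

Now let $|\arg u|\le\pi/3$ and set

$$
r=|u|,\qquad y=\frac{\ln r}{4t},\qquad w=y-2j-1 . \tag{12}
$$

The basic estimate is

$$
|f_{jm}(u)|\le\frac{\rho_j(r)}{(m+1)^2},\qquad
\rho_j(r)=\begin{cases}C\,r^{-1/2}e^{-tj^2},& r\le2,\\[2pt] r^{-1}\exp\bigl[-tw^2+C\Lambda_j(|w|+\Lambda_j)\bigr],& r>2.\end{cases} \tag{13}
$$

In both ranges, Laplace's integral for the Legendre polynomials gives $|P_j(2u-1)|\le(4r+2)^j$. For $r\le2$ and $k\ge0$, Euler's integral

$$
P_\nu(2u-1)=\frac1\pi\cosh\frac{\pi k}2\int_0^1d\tau\,\bigl[\tau(1-\tau+\tau u)\bigr]^\nu(1-\tau)^{-\nu-1}
$$

gives $|P_\nu|\le Cr^{-1/2}e^{\pi k}$, because $\operatorname{Re}(1-\tau+\tau u)\ge r/2$. We insert (11) with $|\omega|\le k+2j+1$ and integrate over $k$. The factor $e^{-\varepsilon_jt}$ dominates the remaining dependence on $j$, and the first line of (13) follows.

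For $r>2$ we pass to Legendre functions of the second kind, as is also done in Ref. [6]:

$$
\mathsf Q_\nu(2u-1)=\frac12\int_0^1d\tau\,\frac{[\tau(1-\tau)]^\nu}{(u-\tau)^{\nu+1}},\qquad \mathsf Q_\nu-\mathsf Q_{-\nu-1}=\pi\cot(\pi\nu)\,P_\nu .
$$

The second relation yields

$$
f_{jm}(u)=\frac{Q_j(u)}{2\pi i}\int_{-\infty}^\infty dk\,k\,L_{jm}(k^2)\,e^{-k^2t}\,\mathsf Q_{-(1+ik)/2}(2u-1). \tag{14}
$$

The integrand is holomorphic in the upper half plane, and we shift the path to $k=\kappa+iy$ with $\kappa$ real. On this line $|\omega|\le|w|+|\kappa|$, and the integral representation gives

$$
|\mathsf Q_{-(1+ik)/2}(2u-1)|\le C\,2^{-y}(r-1)^{-(y+1)/2}e^{\pi|\kappa|/2}.
$$

Since $y/r\le C$ and $j\le y+|w|$, we have

$$
(4r+2)^j\,2^{-y}(r-1)^{-(y+1)/2}e^{t(y^2-\varepsilon_j)}\le Ce^{C|w|}\,r^{j-(y+1)/2}e^{t(y^2-\varepsilon_j)}=Ce^{C|w|}\,r^{-1}e^{-tw^2}.
$$

The Gaussian integration over $\kappa$, together with (11), completes the proof of (13). A further Gaussian integration, with $dr/r=4t\,dw$, shows that

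$$
\int_0^\infty dr\,\rho_j(r)\le e^{C\Lambda_j^2},\qquad\int_2^\infty\frac{dr}r\,\rho_j(r)\le e^{-4t(2j+1)+C\Lambda_j^2}. \tag{15}
$$

We apply these bounds to the Laplace transforms $F_n(s)=\int_0^\infty dz\,e^{-sz}J_n(z)$. From (6), (10) and Andréief's identity we find, for $s>0$,

$$
\sum_{n=0}^N\zeta^nF_n(s)=\det\bigl(A(s)+\zeta B(s)\bigr), \tag{16}
$$

$$
A_{jm}=\int_0^\infty du\,e^{-s/u}f_{jm}(u),\qquad B_{jm}=\int_0^1du\,e^{-s(1/u-1)}f_{jm}(u).
$$

By (13), for any $|\theta|\le\pi/3$ the paths can be moved to $u=re^{i\theta}$ in $A$ and to $1/u=1+\tau e^{-i\theta}$, $\tau>0$, in $B$. The new integrals are holomorphic for $|\arg s-\theta|<\pi/2$, so they continue $F_n$ to $|\arg s|<5\pi/6$.

For $|\arg s|\le3\pi/4$ we choose $\theta=\frac49\arg s$. The exponential in $A$ then has modulus at most $e^{-c|s|/r}$, and that in $B$ has modulus at most 1. The integral of $f_{jm}$ along the ray is $\delta_{jm}+\int_0^1du\,f_{jm}$, by Cauchy's theorem and biorthogonality. Using $|1-e^{-s/u}|\le\min(2,|s|/r)$ and (15), we obtain

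$$
|A_{jm}-\delta_{jm}|\le\frac{1+|s|}{(m+1)^2}\,e^{-4t(2j+1)+C\Lambda_j^2},\qquad|B_{jm}|\le\frac{Ce^{-tj^2}}{(m+1)^2}. \tag{17}
$$

Now let $|s|=e^{4tY}$ with large $Y$. The rows of $A$ satisfy

$$
\sum_m|A_{jm}|\le\begin{cases}\exp\bigl[-t(Y-2j-1)_+^2+CY\ln Y\bigr],&j\le Y,\\[2pt]1+Ce^{-tj},&j>Y.\end{cases} \tag{18}
$$

For $2j+1>Y$ this follows from (17). Otherwise we put $w_0=Y-2j-1\in[0,Y]$ and bound the row sum by $2\int dr\,e^{-c|s|/r}\rho_j(r)$. The range $r\le|s|/Y^3$ contributes at most $\exp(-cY^3+C\ln^2Y)\le e^{-tY^2}$. The range $w>2Y$ also contributes at most $e^{-tY^2}$. In the remaining range, $w_0-C\ln Y\le w\le2Y$, we have $w^2\ge w_0^2-CY\ln Y$ and $\Lambda_j(|w|+\Lambda_j)\le CY\ln Y$. This proves (18).

The coefficient $F_n$ in (16) is a sum of determinants in which $n$ rows of $A$ are replaced by those of $B$. Each determinant is bounded by the product of its absolute row sums. The rows of $B$, summed over all choices, contribute at most $C$. The exponents $t(Y-2j-1)_+^2$ of the remaining rows add up to at least $\Phi_n(Y)$, and at most $2M$ rows carry an error $CY\ln Y$. With (5) we conclude that

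$$
|F_n(s)|\le\exp\Bigl[-\Bigl(1-\frac{C\ln Y}Y\Bigr)\Phi_n(Y)\Bigr],\qquad|s|=e^{4tY},\quad|\arg s|\le\frac{3\pi}4, \tag{19}
$$

for $n<N$ and large $Y$. For smaller $|s|$, the same argument and (17) give $|F_n|\le C$.

In particular, $F_n$ decays faster than any power of $s$. The path in the inversion formula

$$
J_n(z)=\frac1{2\pi i}\int ds\,e^{sz}F_n(s) \tag{20}
$$

can therefore be bent into the two rays $\arg s=\pm3\pi/4$, joined by a circular arc through the positive axis. The resulting integral is holomorphic for $|\arg z|<\pi/4$. Taking the radius of the arc to be $1/|z|$, we obtain

$$
|J_n(z)|\le\exp\Bigl[-\Bigl(1-\frac{C\ln Y}Y\Bigr)\Phi_n(Y)\Bigr],\qquad|\arg z|\le\frac\pi8, \tag{21}
$$

where $Y$ is given by (2) and is large. A prefactor $C/|z|$ has been absorbed by means of (5). This is the upper bound in (4). By Cauchy's inequalities, all derivatives of $J_n$ tend to zero as $z\downarrow0$, uniformly in $N>n$. Hence $\mathcal P_N$ is infinitely differentiable for $g<N$.

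The thick-wire limit can now be taken. The products $L_{jm}(k^2)$ converge as $N\to\infty$, and the bounds (11) and (13) do not depend on $N$. By dominated convergence, $A_{jm}$ and $B_{jm}$ converge. We extend $A-1$ and $B$ by zeros to infinite matrices. By (17) they converge in the norm $\sum_{j,m}|\cdot|$, which dominates the trace norm. The determinant (16) therefore converges locally uniformly in $\zeta$, and each $F_n(s)$ converges.

By (19) and (20), the $J_{n,N}$ converge locally uniformly in their sector, and (21) holds for the limit. Together with Cauchy's inequalities, this gives the convergence of $\mathcal P_N$ with all derivatives, and (3) for $N=\infty$. Finally, (13) and (15) imply

$$
\langle e^g\rangle=\det\Bigl(\delta_{jm}+\int_1^\infty du\,(e^{1/u}-1)f_{jm}(u)\Bigr)\le C .
$$

Thus $\mathcal P_\infty$ is normalized, and its moments are the limits of those at finite $N$. In particular, the first two are those of Refs. [2,4].

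We turn to the lower bound. The monotonicity (8) allows us to compare the unphysical integral (10) with a physical probability. From here on the variables are ordered, $u_0<u_1<\cdots$, and $G_n=\sum_{j\ge n}T_j$ is the conductance without the $n$ most open channels. We show that for $0<z\le1/2$,

$$
J_n(z)\ge c\,z^{n^2}\bigl\langle u_n^{-q}\,\mathbf 1(G_n\le z/2)\bigr\rangle,\qquad q=(n+1)^2+1 . \tag{22}
$$

In ordered variables, (10) becomes

$$
J_n(z)=N!\int du_{n+1}\cdots du_{N-1}\int dv_0\cdots dv_{n-1}\;p(u^*)\prod_{j\le n}(u_j^*)^2 . \tag{23}
$$

Here $u_j^*=1/(1+v_j)$ for $j<n$, $1/u_n^*=z-\sum_jv_j-G_{n+1}$, and $u^*_j=u_j$ for $j>n$. The integration extends over $v_j>0$ and positive increasing $u^*$.

We fix the $u_j$ with $j>n$ and keep only the range $z/(2n)>v_0>\dots>v_{n-1}>0$. For $n=0$ there is no $v$-integration. Let $\Omega$ be the set of $(u_0,\dots,u_n)$ for which the full configuration $u$ is ordered, $u_0>1$, and $G_n\le z/2$.

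For any point of $\Omega$ we have $1/2\le u_j^*<1<u_j$ for $j<n$, and $2\le u_n^*\le u_n$. So $u^*$ is increasing, and passing from $u$ to $u^*$ decreases neither $H$ nor any distance to the fixed variables. Among the first $n+1$ variables, the squared Vandermonde factor is at most $u_n^{n(n+1)}$ for $u$ and at least $c\,\Delta(v)^2$ for $u^*$. Consequently

$$
p(u^*)\ge c\,\Delta(v)^2\,u_n^{-n(n+1)}\,p(u).
$$

We multiply by $u_n^{-n-2}$, whose integral over $\Omega$ is at most 1, and integrate over $\Omega$. This gives $p(u^*)\ge c\,\Delta(v)^2\int_\Omega u_n^{-q}p(u)$. The $v$-integral of $\Delta(v)^2$ is $cz^{n^2}$, so insertion into (23) proves (22).

The average in (22) can be estimated directly from (1), and we do so for every $\beta\ge1$. In the variables $u_j=\cosh^2x_j$, Eq. (1) describes the diffusion

$$
dx_j=\sqrt2\,dW_j+\Bigl[2\coth2x_j+\beta\sum_{m\ne j}\bigl(\coth(x_j-x_m)+\coth(x_j+x_m)\bigr)\Bigr]dt
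$$

with independent standard Brownian motions $W_j$. This is a radial Heckman-Opdam process [16]. It has continuous paths starting at $x=0$, and for $\beta\ge1$ it satisfies $0<x_0<\dots<x_{N-1}$ at all positive times. For a set $I$ of indices, Itô's formula gives the drift of $\sum_{j\in I}f(u_j)$ as

$$
4\sum_{j\in I}\varphi'(u_j)+4\beta\sum_{\substack{m<j\\ m,j\in I}}\frac{\varphi(u_j)-\varphi(u_m)}{u_j-u_m}+4\beta\sum_{\substack{j\in I\\ m\notin I}}\frac{\varphi(u_j)}{u_j-u_m},\qquad\varphi=u(u-1)f'(u). \tag{24}
$$

The functions used below have bounded derivatives with respect to $x$, so their stochastic integrals are martingales.

We first apply (24) to $S=\sum_{j\ge n}e^{-2ax_j}$ with $0<a\le1/3$. In this case

$$
\varphi=-\tfrac a2\sinh(2x)\,e^{-2ax}\le0,\qquad\varphi'(u)=-a(\coth2x-a)\,e^{-2ax}\le-a(1-a)\,e^{-2ax}.
$$

The last sum in (24) is non-positive. By the mean value theorem, each difference quotient is at most $-a(1-a)e^{-2ax_j}$. With $\gamma_j=1+\beta(j-n)$, the drift of $S$ is therefore at most

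$$
-4a(1-a)\sum_{j\ge n}\gamma_j\,e^{-2ax_j}\le-aS^2 . \tag{25}
$$

The last step uses $S^2\le\sum_{j\ge n}[1+2(j-n)]e^{-2ax_j}$. Eq. (25) and Jensen's inequality imply $\langle S\rangle\le1/(a\tau)$ at every time $\tau>0$, independently of $N$.

For large $Y$ we now choose $a=Y^{-1/2}\ln Y$ and $V=(1+3a)Y$. During the time interval $[at,t]$, we give each $x_j$ with $j\ge n$ the additional constant drift

$$
d_j=2\,[V-(1-a)\gamma_j]_+ .
$$

By Girsanov's theorem, the original measure has density $e^{-Z}$ with respect to the modified one. Under the modified measure, $Z$ is Gaussian with mean $E$ and variance $2E$, where

$$
E=\frac{(1-a)t}4\sum_{j=n}^{N-1}d_j^2\le\Phi_n(Y)+CaMY^2\le(1+Ca)\,\Phi_n(Y). \tag{26}
$$

To see the first inequality, note that at most $CM$ of the $d_j$ are non-zero, and that these satisfy $d_j/2\le(Y-1-\beta j)_++CaY$.

Under the modified measure, each of the following three events has probability at least $7/8$. The first is $Z\le E+4\sqrt E$, by Chebyshev's inequality.

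The second is $G_n\le z/2$ at time $t$. The additional drift adds $-2a\sum_jd_je^{-2ax_j}$ to the left side of (25), and the total is at most $-4aVS$. Since $(1-a)V\ge(1+a)Y$, the mean of $S$ at time $t$ is at most $(a^2t)^{-1}e^{-4at(1+a)Y}$. By Markov's inequality, $S>(z/8)^a$ has probability at most $8(a^2t)^{-1}e^{-4t\ln^2Y}$, which is below $1/8$ for large $Y$. Outside this event, $G_n\le4\sum_{j\ge n}e^{-2x_j}\le4S^{1/a}\le z/2$.

The third is $\ln u_n\le CY$ at time $t$. For this we apply (24) to $\sum_{j\le n}\ln u_j$, where $\varphi=u-1$. The last sum is again non-positive, so the original drift is at most $4(n+1)+2\beta n(n+1)$. The additional drift is at most $2d_n\le8Y$. The mean of $\ln u_n$ is therefore at most $CY$, and Markov's inequality applies.

The three events occur together with probability at least $1/2$. Returning to the original measure, and using (5) and (26), we find

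$$
\bigl\langle u_n^{-q}\,\mathbf 1(G_n\le z/2)\bigr\rangle\ge\tfrac12\,e^{-CY-E-4\sqrt E}\ge e^{-(1+Ca)\Phi_n(Y)}. \tag{27}
$$

For $\beta=2$, Eqs. (22) and (27) give the lower bound in (4), since $z^{n^2}\ge e^{-CY}$. The constants do not depend on $N$, so the bound also holds for $N=\infty$. This completes the proof of our main result, Eqs. (3) and (4).

We now discuss its consequences. Near an integer $0\le n<N$, the terms of (3) with smaller index are analytic. The term with index $n$ is absent for $g\le n$ and is non-zero immediately above $n$. For $g<N$, the density therefore fails to be analytic exactly at $g=0,1,2,\dots$, at every length. An expression that is analytic in $g$ cannot represent it across any of these points. The jump of the derivative found in Ref. [9] is absent in the exact solution, while the essential singularity of the two-eigenvalue truncation is present and never disappears. Our statements concern fixed $t$, so they do not prevent the feature at $g=1$ from becoming arbitrarily sharp as $t\to\infty$.

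Evaluating the sum (2) for $z\downarrow0$, we obtain the strength of the singularities:

$$
-\ln J_{n,N}(z)\sim\frac{(N-n)\,\xi}{8L}\ln^2\frac1z\quad(N\text{ fixed}),\qquad-\ln J_{n,\infty}(z)\sim\frac{\xi^2}{96L^2}\ln^3\frac1z . \tag{28}
$$

In the $\sigma$-model the leading exponent is the same at all integers. The case $n=0$ shows that its distribution has no log-normal tail as $g\to0$.

Eq. (28) also fixes the precise degree of smoothness of $\mathcal P_\infty$. For every integer $n\ge0$,

$$
\ln\max_{|g-n|\le1/2}\Bigl|\frac{d^m\mathcal P_\infty}{dg^m}\Bigr|\sim\max_{Y\ge0}\Bigl(4tmY-\frac{tY^3}6\Bigr)=\frac{16\sqrt2}3\,t\,m^{3/2}\qquad(m\to\infty). \tag{29}
$$

The upper bound follows from (21) and Cauchy's inequalities on discs of radius $z\sin(\pi/8)$. The lower bound follows from Taylor's inequality $J_n(z)\le z^m\max_{(0,z]}|J_n^{(m)}|$ at $Y=\sqrt{8m}$. The other terms of (3), and the range of bounded $Y$, contribute at most $m!\,C^{m+1}$. In particular, $\mathcal P_\infty$ belongs to no Gevrey class near any of these integers.

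Since (4) is uniform in $N$, it determines where the equivalence with the $\sigma$-model ends. We put $z=e^{-2\alpha L/l}$ with fixed $\alpha>0$, which means $Y=2\alpha N$, and let $N\to\infty$ at fixed $t$ and $n$. Then $\Phi_{n,N}\sim t\,[Y^3-(Y-2N)_+^3]/6$, and

$$
\frac{\ln J_{n,N}(z)}{\ln J_{n,\infty}(z)}\longrightarrow1-\Bigl(1-\frac1\alpha\Bigr)_+^3 . \tag{30}
$$

The leading exponents agree if and only if $\alpha\le1$.

There is a corresponding threshold for the moments of the resistance. We write

$$
\langle g^{-m}\rangle=4tm\int_{-\infty}^\infty dY\,e^{4tmY}\Pr(g\le e^{-4tY}),
$$

insert the integral of (4) for $n=0$, and take $m=\alpha N^2$ and $Y=N\eta$. The range $Y\le C$ contributes only $e^{O(N^2)}$. Laplace's method gives

$$
\frac{\ln\langle g^{-m}\rangle_N}{tN^3}\longrightarrow\max_{\eta\ge0}\Bigl[4\alpha\eta-\frac{\eta^3-(\eta-2)_+^3}6\Bigr]=\begin{cases}\frac{16\sqrt2}3\,\alpha^{3/2},&\alpha\le\frac12,\\[3pt](2\alpha+1)^2-\frac43,&\alpha\ge\frac12.\end{cases} \tag{31}
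$$

For the $\sigma$-model the term $(\eta-2)_+^3$ is absent, and the first line holds for all $\alpha$. It is strictly smaller than the second when $\alpha>1/2$. The logarithms of the resistance moments therefore agree asymptotically up to order $N^2/2$, and the constant $1/2$ cannot be improved.

We finally turn to the other symmetry classes. The exponent of the tail at $g=0$ can be found for every $\beta\ge1$ without an exact solution. Consider $\Psi=\sum_jc_j\ln u_j$ with $c_j=(Y-1-\beta j)_+/2$. Because $c_j$ is non-increasing in $j$, the drift of $\Psi$ satisfies

$$
4\sum_jc_j+4\beta\sum_{m<j}\frac{c_j(u_j-1)-c_m(u_m-1)}{u_j-u_m}\le4\sum_jc_j(1+\beta j).
$$

Its martingale part has quadratic variation at most $8t\sum_jc_j^2$. Hence

$$
\langle e^\Psi\rangle\le\exp\Bigl[4t\sum_jc_j(c_j+1+\beta j)\Bigr].
$$

The event $g\le z$ implies $\ln u_j\ge4tY$ for all $j$, and so $\Psi\ge4tY\sum_jc_j$. Markov's inequality gives an upper bound for its probability, and (27) with $n=0$ gives a lower bound. For large $Y$ and all $N$, the result is

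$$
\exp\bigl[-(1+CY^{-1/2}\ln Y)\,\Phi_{0,N}(Y)\bigr]\le\Pr(g\le z)\le\exp\bigl[-\Phi_{0,N}(Y)\bigr]. \tag{32}
$$

Any thick-wire limit law thus satisfies $-\ln\Pr(g\le z)\sim(\xi/L)^2\ln^3(1/z)/(48\beta)$ as $z\downarrow0$. This includes the orthogonal and symplectic classes.

Our treatment of the positive integers, on the other hand, is restricted to $\beta=2$. Both the positivity (8) and the complex bound (19) were derived from the determinantal solution. The estimate (27) suggests singularities with the exponent (2) for $\beta=1$ and $\beta=4$ as well. We have not proved this, and it would require control of the solution of (1) at transmission eigenvalues larger than one.

---

[1] O. N. Dorokhov, JETP Lett. **36**, 318 (1982); P. A. Mello, P. Pereyra, and N. Kumar, Ann. Phys. (N.Y.) **181**, 290 (1988).

[2] M. R. Zirnbauer, Phys. Rev. Lett. **69**, 1584 (1992); A. D. Mirlin, A. Müller-Groeling, and M. R. Zirnbauer, Ann. Phys. (N.Y.) **236**, 325 (1994).

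[3] C. W. J. Beenakker and B. Rejaei, Phys. Rev. Lett. **71**, 3689 (1993); Phys. Rev. B **49**, 7499 (1994).

[4] K. Frahm, Phys. Rev. Lett. **74**, 4706 (1995), cond-mat/9504027.

[5] P. W. Brouwer and K. Frahm, Phys. Rev. B **53**, 1490 (1996), cond-mat/9508056.

[6] D. Wang and T. Wolfs, arXiv:2610.27532.

[7] K. A. Muttalib and P. Wölfle, Phys. Rev. Lett. **83**, 3013 (1999).

[8] A. García-Martín and J. J. Sáenz, Phys. Rev. Lett. **87**, 116603 (2001).

[9] K. A. Muttalib, P. Wölfle, A. García-Martín, and V. A. Gopar, Europhys. Lett. **61**, 95 (2003), cond-mat/0210293.

[10] K. A. Muttalib, P. Wölfle, and V. A. Gopar, Ann. Phys. (N.Y.) **308**, 156 (2003), cond-mat/0305707.

[11] H.-J. Sommers, W. Wieczorek, and D. V. Savin, Acta Phys. Pol. A **112**, 691 (2007); S. Kumar and A. Pandey, J. Phys. A **43**, 285101 (2010).

[12] I. S. Gradshteyn and I. M. Ryzhik, *Table of Integrals, Series, and Products* (Academic Press); *NIST Digital Library of Mathematical Functions*, Chaps. 10, 14, 15 and 18.

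[13] H. Matsumoto and M. Yor, Probab. Surveys **2**, 312 (2005).

[14] S. Karlin and J. McGregor, Pacific J. Math. **9**, 1141 (1959).

[15] Harish-Chandra, Amer. J. Math. **79**, 87 (1957); C. Itzykson and J.-B. Zuber, J. Math. Phys. **21**, 411 (1980).

[16] B. Schapira, Probab. Theory Relat. Fields **138**, 495 (2007).
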